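# The critical time horizon for drift estimation from repeated observations of a stochastic differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ independent paths of a scalar diffusion on $[0,T]$ with time step $\Delta$, and we estimate the drift on the whole real line, in the $L^2$ norm of the time-averaged law of the process. The drift is $L$-Lipschitz and $\beta$-Hölder. The diffusion coefficient is Hölder continuous of order at least $1/2$ and bounded by $1+S|x|^\alpha$, with $0\le\alpha\le1$. Neither ellipticity nor ergodicity is assumed. For $\Delta\le1/N$, we determine the minimax risk for all $N\ge2$ and $T\ge1$, up to a power of $\log N$ if $\alpha<1$ and up to a factor $T^{3/2}$ if $\alpha=1$. The risk passes from zero to infinity at $T\sim(\log N)/c_*$. The constant $c_*$ equals $\max(2,2\alpha+1)L$ if $\alpha<1$, is an explicit function of $L$ and $S$ if $\alpha=1$, and does not depend on $\beta$. For $\alpha\le1/2$ and any vanishing step, the critical horizon is $L^{-1}\min\{\frac12\log N,\log(1/\Delta)\}$.

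**AMS Subject Classification:** 62G05, 62M05, 62C20

## 1 Introduction

Consider the scalar equation
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=0,\tag{1.1}$$
driven by a Brownian motion $W$. The data are the values of $N$ independent solutions $X^{(1)},\dots,X^{(N)}$ at times $0,\Delta,\dots,n\Delta=T$. Denis *et al.* (2021) measure the error of an estimator $\widehat b$ along a new path, through
$$\mathcal R(\widehat b,b)=\mathbb E_X\Big[\frac1T\int_0^T(\widehat b-b)^2(X_t)\,dt\Big].$$
They prove that a ridge estimator is consistent for this risk on the whole line when $b$ is Lipschitz and $\sigma$ is Hölder of order $\alpha\in[1/2,1]$. They need neither ellipticity nor ergodicity, but they keep $T$ fixed. We determine how fast $T$ can grow before uniform consistency becomes impossible for every estimator.

### 1.1 State of the art

For one long path, optimal rates are known under ergodicity (Hoffmann, 1999; Dalalyan, 2005; Comte *et al.*, 2007). As Dalalyan (2005, Section 4.3) points out, one transient path does not allow consistent nonparametric estimation.

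Repeated paths are studied by Comte & Genon-Catalot (2020), Denis *et al.* (2021) and Marie & Rosier (2023), and in higher dimension by Zhao *et al.* (2025) and Huang (2026). On a compact interval and under ellipticity, Denis *et al.* (2021) obtain the rate $N^{-2\beta/(2\beta+1)}$ up to logarithms. On the real line, Denis *et al.* (2024) obtain a squared error of order $N^{-2/5}$, up to logarithms, for Lipschitz drifts and bounded elliptic $\sigma$. They get faster rates when $\sigma\equiv1$ and the drift is bounded or re-entrant; see also Ella-Mintsa (2025). These works treat the horizon as fixed. Tu *et al.* (2022) let both the number and the length of the trajectories vary, but for linear regression.

The closest result in ordinary regression is that of Kohler *et al.* (2009). They show that, for an unbounded design, global rates depend on moments of the design, and they let the resolution vary with the location. We use this idea too. To our knowledge, the minimax risk in model (1.1) has not been determined jointly in $N$ and $T$ without a stability assumption.

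### 1.2 Main contributions

Let $b$ be $L$-Lipschitz and $\beta$-Hölder, let $|\sigma(x)|\le1+S|x|^\alpha$, and suppose that $\Delta\le1/N$. We prove upper and lower bounds on the minimax risk whose constants depend on none of $N$, $T$ and $\Delta$. They show that the critical horizon is $(\log N)/c_*$, where
$$c_*=\begin{cases}2L,&0\le\alpha\le1/2,\\ (2\alpha+1)L,&1/2\le\alpha<1,\\ 3L+\frac{15}2S^2,&\alpha=1,\ L\ge\frac72S^2,\\ \big(\sqrt2\,S+\sqrt{2L+S^2}\big)^2,&\alpha=1,\ L\le\frac72S^2.\end{cases}\tag{1.2}$$
Beyond this horizon, the worst-case risk of every estimator diverges, even if the paths are observed continuously and $\sigma$ is known. No amount of smoothness of $b$ moves the threshold. The value $2L$ already occurs for $\sigma\equiv1$.

For $1/2<\alpha<1$ we obtain an exact criterion: uniform consistency is possible if and only if $NT^{3/2}e^{-(2\alpha+1)LT}\to\infty$. For $\alpha\le1/2$ we also remove the condition $\Delta\le1/N$, and show that the step imposes a second limit, $L^{-1}\log(1/\Delta)$, on the horizon.

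The main tool for the upper bounds is a comparison between the risk and the empirical norm. It holds simultaneously for all Lipschitz functions and requires no transition density.

### 1.3 Outline of the paper

Section 2 introduces the model. Section 3 constructs the estimator and bounds its error. Section 4 contains the rates and the critical horizon, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 General framework

We fix $\alpha\in[0,1]$, $\beta\ge1$ and $L,S,H>0$. The positive constants $c,C$, and those implied by $\asymp$, depend only on these five parameters. Throughout, $N\ge2$, $T\ge1$ and $0<\Delta\le1$.

### 2.1 Assumptions

**Assumption 2.1** (Drift). *The drift belongs to the class $\mathcal F$ of $L$-Lipschitz functions $b$ with $|b(0)|\le1$ such that, if $\beta>1$,*
$$|b^{(l)}(x)-b^{(l)}(y)|\le H|x-y|^{\beta-l},\qquad x,y\in\mathbb R,$$
*where $l$ is the largest integer strictly smaller than $\beta$.*

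**Assumption 2.2** (Diffusion coefficient). *The function $\sigma$ belongs to the class $\mathcal S$ of functions that are Hölder of some order in $[1/2,1]$, with any constant, and satisfy $|\sigma(x)|\le1+S|x|^\alpha$.*

By the Yamada–Watanabe theorem (Revuz & Yor, 1999, Chapter IX), Equation (1.1) has a unique strong solution. The case $\alpha=0$ is that of bounded $\sigma$. For $\alpha\ge1/2$, the class $\mathcal S$ contains every $\alpha$-Hölder function with constant $S$ and $|\sigma(0)|\le1$.

We set
$$V(x)=\sqrt{1+x^2},\qquad \delta(x)=V(x)^2\Delta^2+V(x)^{2\alpha}\Delta,\qquad\kappa_q=L+\frac{q-1}2S^2 .$$

**Lemma 2.3.** *For all $q\ge2$ and $t\ge0$,*
$$\big(\mathbb E\,V(X_t)^q\big)^{1/q}\le\begin{cases}Cq^{1/(2-2\alpha)}e^{Lt},&\alpha<1,\\ Ce^{\kappa_qt},&\alpha=1.\end{cases}$$
*Moreover, for $0\le s\le\Delta$,*
$$\mathbb E\big[|X_{t+s}-X_t|^4\,\big|\,X_t\big]\le C\delta(X_t)^2.\tag{2.1}$$

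### 2.2 Notation for continuous and discrete measures

We use three measures of total mass $T$:
$$\mu(f)=\mathbb E\int_0^Tf(X_t)\,dt,\qquad\widehat\mu(f)=\frac\Delta N\sum_{j=1}^N\sum_{k=0}^{n-1}f\big(X^{(j)}_{k\Delta}\big),\qquad\mu_n(f)=\mathbb E\,\widehat\mu(f).$$

### 2.3 Measure of performance

With this notation, $\mathcal R(f,b)=\mu((f-b)^2)/T$. The minimax risk is
$$\mathcal M=\mathcal M(N,T,\Delta)=\inf_{\widehat b}\ \sup_{b\in\mathcal F,\ \sigma\in\mathcal S}\mathbb E\big[\mathcal R(\widehat b,b)\big],$$
where the infimum is over all estimators based on the discrete sample. The rates involve
$$\gamma=\frac{2\beta}{2\beta+1},\qquad\psi(x)=\min(x^{2/3},x^\gamma).$$

### 2.4 Sets of approximation

Let $\mathcal D=\{1,2,4,\dots\}$. For $R\in\mathcal D$, define
$$J_R=\{x:\ R/2<V(x)<2R\},\qquad\chi_R(x)=\big(1-|\log_2(V(x)/R)|\big)_+ .$$
Then $J_R\subset[-2R,2R]$, and each real number lies in one or two of the sets $J_R$. The function $\chi_R$ vanishes outside $J_R$, and $\sum_R\chi_R=1$.

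**Lemma 2.4.** *For $R\in\mathcal D$ and $0<\varepsilon\le R$, there is a finite set $\mathcal F_{R,\varepsilon}\subset\mathcal F$ that is an $\varepsilon$-net of $\mathcal F$ for the supremum norm on $[-2R,2R]$, with*
$$\log|\mathcal F_{R,\varepsilon}|\le\frac{CR}{\varepsilon\vee\varepsilon^{1/\beta}} .$$

## 3 Constrained estimation on dyadic regions

### 3.1 Estimation strategy

Let $(m_R)_{R\in\mathcal D}$ be positive numbers, which serve as prior bounds on the time spent in $J_R$. Put
$$\varepsilon_R^2=\min\Big\{R^2,\ \psi\Big(\frac{R^{2\alpha+1}}{Nm_R}\Big)\Big\},\qquad Z^{(j)}_k=\frac{X^{(j)}_{(k+1)\Delta}-X^{(j)}_{k\Delta}}\Delta .$$
We minimize the least squares contrast of Denis *et al.* (2021) separately on each region, breaking ties in a fixed order, and we glue the results:
$$\widehat f_R\in\operatorname*{argmin}_{f\in\mathcal F_{R,\varepsilon_R}}\sum_{j,k}\big(Z_k^{(j)}-f(X^{(j)}_{k\Delta})\big)^2\,\mathbf 1_{J_R}\big(X^{(j)}_{k\Delta}\big),\qquad\widehat b=\sum_{R\in\mathcal D}\chi_R\widehat f_R.\tag{3.1}$$
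Since $|\chi_R'|\le C/V$ and $|\widehat f_R|\le CV$, the function $\widehat b$ is $C$-Lipschitz. It also satisfies $|\widehat b(0)|\le1$.

### 3.2 Error of the procedure

The first result concerns the empirical norm.

**Proposition 3.1.** *Grant Assumptions 2.1 and 2.2, and suppose that $\mu_n(J_R)\le C_0m_R$ for all $R\in\mathcal D$. Then*
$$\mathbb E\,\widehat\mu\big((\widehat b-b)^2\big)\le C\Big((1+C_0)\sum_{R\in\mathcal D}m_R\varepsilon_R^2+\mu_n(\delta)\Big).$$

The usual passage from $\widehat\mu$ to $\mu$ costs the entropy of the class times its squared supremum norm, divided by $N$. Here both factors grow exponentially with $T$, and their product is too large. The next result removes the entropy factor.

**Proposition 3.2.** *Grant Assumptions 2.1 and 2.2. Suppose that $(\mathbb E\,V(X_t)^q)^{1/q}\le Be^{\kappa t}$ on $[0,T]$, with $q>2$ and $\kappa\ge L$. There is a random variable $\Xi\ge0$ such that*
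$$\mu(g^2)\le C\,\widehat\mu(g^2)+\Xi$$
*simultaneously for all $1$-Lipschitz functions $g$ with $|g(0)|\le1$, and*
$$\mathbb E\,\Xi\le C\Big(\frac q{q-2}\,B^2e^{2\kappa T}N^{2/q-1}+\mu_n(\delta)\Big).$$

## 4 Optimal rates of convergence

For $\theta\in[0,\gamma]$, let $a_\theta=\max(2,3\theta)$ and $q_\theta=a_\theta/(1-\theta)$. The exponent $q_\theta$ increases from $2$ to $6\beta$. The rate for $\alpha=1$ is
$$\rho(N,T)=\min_{0\le\theta\le\gamma}N^{-\theta}\exp\big(a_\theta\,\kappa_{q_\theta}T\big).\tag{4.1}$$

### 4.1 Upper bound

**Theorem 4.1.** *For a choice of $(m_R)$ depending only on $N$, $T$ and the parameters of the classes, the estimator (3.1) satisfies the following bounds, uniformly over $b\in\mathcal F$ and $\sigma\in\mathcal S$.*

*(i) If $\alpha<1$, then*
$$\mathbb E\big[\mathcal R(\widehat b,b)\big]\le\frac CT\Big[\psi\Big(\frac{e^{(2\alpha+1)LT}}N\Big)+\frac{e^{2LT}(\log N)^{1/(1-\alpha)}}N+e^{2LT}\Delta^2+Te^{2\alpha LT}\Delta\Big].$$
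*The last two terms can be dropped when $\Delta\le1/N$.*

*(ii) If $\alpha=1$ and $\Delta\le1/N$, then $\mathbb E[\mathcal R(\widehat b,b)]\le C\rho(N,T)$.*

### 4.2 Lower bounds

**Theorem 4.2.** *The following bounds hold for every $\Delta$. They remain true if the paths are observed continuously and $\sigma$ is known.*

*(i) If $\alpha<1$, then*
$$\mathcal M\ge\frac cT\Big[\psi\Big(\frac{e^{(2\alpha+1)LT}}N\Big)+\frac{e^{2LT}}{N(\log N)^2}\Big].$$
*For $\alpha=0$, this holds already in the model $\sigma\equiv1$.*

*(ii) If $\alpha=1$, then $\mathcal M\ge cT^{-3/2}\rho(N,T)$.*

For $\alpha\ge1/2$, the diffusion coefficients used in the proof are $\alpha$-Hölder with constant $S$, and they can vanish only at a zero of the drift. Hence Theorem 4.2 also holds within the model of Denis *et al.* (2021, Assumptions 2.1 and 2.2).

The two terms in (i) have different causes. At distance $R\asymp e^{LT}$ from the origin, a path spends a time of order $1/R$ per unit length, and the noise level is $R^\alpha$. This gives the first term. The second term comes from the event that the new path goes beyond all the observed ones. When $\alpha=1$, the worst region is visited by an exponentially small fraction of the paths, and (4.1) results from optimizing its position.

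The next bound holds however many paths are observed. Its proof uses diffusion coefficients that are small and unknown.

**Theorem 4.3.** *There is $T_0$, depending only on the parameters of the classes, such that for all $T\ge T_0$, $N$ and $\Delta$,*
$$\mathcal M\ge\frac cT\min\big\{(e^{LT}\Delta)^2,\ (e^{LT}\Delta)^{2\beta}\big\}.$$

### 4.3 The critical horizon

**Corollary 4.4.** *Let $N\to\infty$, with $T\ge1$ and $\Delta$ depending on $N$.*

*(i) Suppose that $\Delta\le1/N$, and let $T_*=(\log N)/c_*$ with $c_*$ as in (1.2). Then*
$$\mathcal M\to0\ \text{ if }\ \limsup T/T_*<1,\qquad\mathcal M\to\infty\ \text{ if }\ \liminf T/T_*>1.\tag{4.2}$$

*(ii) Suppose that $\Delta\le1/N$ and $1/2<\alpha<1$. Then $\mathcal M\to0$ if and only if $NT^{3/2}e^{-(2\alpha+1)LT}\to\infty$.*

*(iii) Suppose that $\alpha\le1/2$ and $\Delta\to0$. Then (4.2) holds with $T_*=L^{-1}\min\{\frac12\log N,\log(1/\Delta)\}$.*

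For fixed $T$ and $\Delta\le1/N$, Theorems 4.1 and 4.2 show that $\mathcal M$ has exact order $N^{-2\beta/(2\beta+1)}$ for every $\alpha$.

## 5 Conclusion

Without a stability assumption, consistency on the real line extends from a fixed horizon up to $(\log N)/c_*$, uniformly over the class, and no further.

Some gaps remain. For $\alpha<1$ and $\Delta\le1/N$, the first terms of our two bounds match up to constants, but the second terms differ by a power of $\log N$. For $\alpha=1$ the bounds differ by $T^{3/2}$. For $\alpha>1/2$ we have not found the critical horizon when $\Delta$ is much larger than $1/N$. Finally, the estimator (3.1) serves to show that the lower bounds are sharp. It uses the parameters of the classes and is not meant for computation.

## Appendix

We write $Q=e^{LT}$, and $\tau_y$ for the hitting time of $y$.

## A Technical results

The first lemma is a variant of Lemma A.1 in Denis *et al.* (2021).

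**Lemma A.1.** *Let $Y_1,\dots,Y_N$ be i.i.d. with values in $[0,t]$ and average $\overline Y$. Then $\mathbb E(\mathbb EY_1-2\overline Y)_+\le2t/N$.*

*Proof.* We may assume $t>0$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb Ee^{-Y_1/t}\le e^{-\mathbb EY_1/(2t)}$. Hence $\mathbb E\exp\big(\frac N{2t}(\mathbb EY_1-2\overline Y)\big)\le1$. The claim follows from $x_+\le e^x$. ∎

**Lemma A.2.** *Let $0<R<y$. Suppose that on $[R,\infty)$ we have $\sigma\equiv\varsigma>0$ and $0<v\le b\le\overline v$. For every Borel function $f\ge0$ vanishing outside $(R,y)$,*
$$\frac{\mathbb P(\tau_y\le T)}{\overline v}\int f(z)\big(1-e^{-2\overline v(y-z)/\varsigma^2}\big)dz\ \le\ \mu(f)\ \le\ \frac{\mathbb P(\tau_R\le T)}v\int f(z)\,dz .$$

*Proof.* These are inequalities between finite measures, so we may assume that $f$ is continuous with compact support in $(R,y)$. For $a>0$, set
$$G_a(x)=\frac1a\int_{-\infty}^xf(z)\big(1-e^{-2a(x-z)/\varsigma^2}\big)dz .$$
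This function is $C^2$, vanishes on $(-\infty,R]$, and is at most $a^{-1}\int f$. Its derivative is bounded and nonnegative, and $\frac12\varsigma^2G_a''+aG_a'=f$. Therefore
$$\tfrac12\sigma^2G_a''+bG_a'=f+(b-a)G_a'\quad\text{on }\mathbb R.$$
Itô's formula with $a=v$ gives $\mu(f)\le\mathbb EG_v(X_T)$, which proves the upper bound. With $a=\overline v$, it gives $\mu(f)\ge\mathbb EG_{\overline v}(X_{T\wedge\tau_y})\ge\mathbb P(\tau_y\le T)G_{\overline v}(y)$. ∎

We also use Assouad's lemma (Tsybakov, 2009, Theorem 2.12), in the following form.

**Lemma A.3.** *Let $b_\omega=b_0+\sum_{i=1}^K\omega_i\varphi_i$ for $\omega\in\{0,1\}^K$, where the $\varphi_i$ have disjoint supports in an interval $I$ and $\int\varphi_i^2=d^2$. Let $P_\omega$ be laws of the data whose total variation distance is at most $1/2$ whenever the indices differ in one coordinate. Then every estimator satisfies $\max_\omega\mathbb E_\omega\int_I(\widehat b-b_\omega)^2\ge Kd^2/16$.*

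## B Proofs of Section 2

*Proof of Lemma 2.3.* The coefficients have linear growth, so all moments are finite. Let $u(t)=(\mathbb EV(X_t)^q)^{1/q}$. We have
$$b\,(V^q)'\le qLV^q+qV^{q-1},\qquad(V^q)''\le q(q-1)V^{q-2}.$$

Suppose that $\alpha<1$. Then $\sigma^2\le CV^{2\alpha}$, so Itô's formula and Hölder's inequality give $u'\le Lu+1+Cqu^{2\alpha-1}$. Put $y(t)=e^{-Lt}u(t)$, so that $y(0)=1$. Whenever $y\ge q^{1/(2-2\alpha)}$, we have $y\ge1$ and $qy^{2\alpha-1}\le y$, and thus
$$y'\le\big(e^{-Lt}+Ce^{-(2-2\alpha)Lt}\big)\,y .$$
The factor in parentheses is integrable on $[0,\infty)$. Hence $y\le Cq^{1/(2-2\alpha)}$.

If $\alpha=1$, then $\sigma^2\le S^2V^2+CV$, which gives $u'\le\kappa_qu+Cq$. Since $q\le C\kappa_q$, we obtain $u(t)\le Ce^{\kappa_qt}$.

For (2.1), linear growth gives $\mathbb E[V(X_{t+r})^4\mid X_t]\le CV(X_t)^4$ for $r\le1$. By Jensen's inequality, the drift part of the increment has conditional fourth moment at most $CV(X_t)^4s^4$. By the Burkholder–Davis–Gundy and Jensen inequalities, that of the martingale part is at most $CV(X_t)^{4\alpha}s^2$. ∎

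*Proof of Lemma 2.4.* By Kolmogorov & Tikhomirov (1961), a bounded subset of the Hölder space of order $s$ on a fixed interval has entropy at most $C\varepsilon^{-1/s}$ in supremum norm, for $\varepsilon\le1$. Applying this with $s=1$ to the functions $x\mapsto b(Rx)/R$ on $[-2,2]$ gives the bound $CR/\varepsilon$. This settles the case $\varepsilon\ge1$.

For $\varepsilon<1$, first cover $\mathcal F$ by $e^{CR}$ balls of radius $1$. Fix one ball and one of the $4R$ unit intervals. After subtraction of a common constant, the members of $\mathcal F$ in this ball lie in a fixed bounded subset of the Hölder space of order $\beta$ on this interval. The total entropy is therefore at most $CR+4R\cdot C\varepsilon^{-1/\beta}$. Moving the centres of the balls into $\mathcal F$ at most doubles their radius. ∎

## C Proofs of Section 3

*Proof of Proposition 3.1.* Fix $R\in\mathcal D$, and write $J=J_R$ and $\varepsilon=\varepsilon_R$.

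**Decomposition of the increments.** For a path with $X_{k\Delta}=x\in J$, write $Z_k=b(x)+\xi_k/\Delta+r_k$, where
$$\xi_k=\int_{k\Delta}^{(k+1)\Delta}\sigma(X_s)\mathbf 1_{\{V(X_s)\le3R\}}dW_s,$$
$$\Delta r_k=\int_{k\Delta}^{(k+1)\Delta}(b(X_s)-b(x))\,ds+\int_{k\Delta}^{(k+1)\Delta}\sigma(X_s)\mathbf 1_{\{V(X_s)>3R\}}dW_s .$$
If $V(X_s)>3R$, then $|X_s-x|>R$ and $V(X_s)\le3|X_s-x|$. In that case $\sigma^2(X_s)\le CR^{2\alpha-4}|X_s-x|^4$. Using (2.1) and $\delta(x)\le CR^2\Delta$, we get
$$\mathbb E[r_k^2\mid X_{k\Delta}=x]\le C\delta(x)+C\Delta^{-1}R^{2\alpha-4}\delta(x)^2\le C\delta(x).\tag{C.1}$$

**Least squares over the net.** This step is classical. Let $f_0\in\mathcal F_{R,\varepsilon}$ be within $\varepsilon$ of $b$ on $J$. With sums restricted to the pairs $(j,k)$ such that $X^{(j)}_{k\Delta}\in J$, set
$$|g|_J^2=\widehat\mu(g^2\mathbf 1_J),\qquad M(g)=\sum g(X^{(j)}_{k\Delta})\,\xi^{(j)}_k,\qquad\Upsilon=\frac\Delta N\sum\big((b-f_0)(X^{(j)}_{k\Delta})+r_k^{(j)}\big)^2 .$$
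For $g=\widehat f_R-f_0$, the definition of $\widehat f_R$ gives $|g|_J^2\le2M(g)/N+\frac12|g|_J^2+2\Upsilon$. This can be rewritten as
$$|g|_J^2\le8\Upsilon+\big(8M(g)/N-|g|_J^2\big).\tag{C.2}$$
Let $s_R=(1+S)(3R)^\alpha$. For deterministic $g$, the variable $M(g)$ is the terminal value of a continuous martingale whose terminal bracket is at most $s_R^2N|g|_J^2$. The exponential supermartingale with parameter $1/(4s_R^2)$ yields
$$\mathbb E\exp\Big(\frac N{32s_R^2}\big(8M(g)/N-|g|_J^2\big)\Big)\le1 .$$
We sum this over $g\in\mathcal F_{R,\varepsilon}-f_0$ and apply Jensen's inequality. The last term of (C.2) then has expectation at most $32s_R^2N^{-1}\log|\mathcal F_{R,\varepsilon}|$. Together with (C.1) and Lemma 2.4, this gives
$$\mathbb E|\widehat f_R-b|_J^2\le C\Big(\varepsilon^2\mu_n(J)+\frac{R^{2\alpha+1}}{N(\varepsilon\vee\varepsilon^{1/\beta})}+\mu_n(\delta\mathbf 1_J)\Big).$$

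**Summation.** If $\varepsilon<R$, then $\varepsilon^2(\varepsilon\vee\varepsilon^{1/\beta})=R^{2\alpha+1}/(Nm_R)$, so the middle term equals $m_R\varepsilon^2$. If $\varepsilon=R$, we use instead that $|\widehat f_R-b|\le CR$ on $J$. In both cases,
$$\mathbb E|\widehat f_R-b|_J^2\le C\big((1+C_0)m_R\varepsilon^2+\mu_n(\delta\mathbf 1_J)\big).$$
By convexity, $(\widehat b-b)^2\le\sum_R(\widehat f_R-b)^2\mathbf 1_{J_R}$. Summing over $R$ completes the proof. ∎

*Proof of Proposition 3.2.* By (2.1), $\mu(g^2)\le2\mu_n(g^2)+C\mu_n(\delta)$. It remains to bound $\mu_n(g^2)$. Set
$$R_*=2Be^{\kappa T}N^{1/q},\qquad t_R=\kappa^{-1}\big(\log(R_*/R)\big)_+ .$$
Fix $R\in\mathcal D$, and note that $|g|\le3R$ on $J_R$. Call the time $k\Delta$ early if $k\Delta<T-t_R$, and late otherwise.

**Early times.** Markov's inequality gives $\mathbb P(X_s\in J_R)\le N^{-1}(R_*e^{-\kappa(T-s)}/R)^q$. We sum this geometric sequence and use $\Delta+1/(q\kappa)\le C$. The early times contribute to $\mu_n(g^2\mathbf 1_{J_R})$ at most
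$$\frac{CR^2}N\min\{1,(R_*/R)^q\}.\tag{C.3}$$

**Late times.** Let $\lambda$ and $\widehat\lambda$ be the parts of $\mu_n$ and $\widehat\mu$ that come from late times, restricted to $J_R$. The measure $\widehat\lambda$ is an average of $N$ i.i.d. measures with mean $\lambda$, each of mass at most $t_R$.

For each $h=2^i\le4R$ with $i\in\mathbb Z$, partition $[-2R,2R)$ into $8R/h$ intervals $I$ of length $h/2$, and set
$$D_h=\sum_I\big(\lambda(I)-2\widehat\lambda(I)\big)_+ .$$
This variable does not depend on $g$. By Lemma A.1, $\mathbb ED_h\le16Rt_R/(hN)$. If $I$ meets $\{|g|>h\}$, then $|g|>h/2$ on all of $I$. Hence
$$\lambda(|g|>h)\le2\widehat\lambda(|g|>h/2)+D_h .$$
On $J_R$ we have $g^2\le4\sum_hh^2\mathbf 1_{\{|g|>h\}}$ and $\sum_hh^2\mathbf 1_{\{|g|>h/2\}}\le6g^2$. It follows that
$$\lambda(g^2)\le48\,\widehat\mu(g^2\mathbf 1_{J_R})+4\sum_hh^2D_h,\qquad\mathbb E\sum_hh^2D_h\le\frac{CR^2t_R}N.\tag{C.4}$$

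**Summation.** We add (C.3) and (C.4) over $R\in\mathcal D$. The result follows from
$$\sum_{R\in\mathcal D}R^2\big(t_R+\min\{1,(R_*/R)^q\}\big)\le C\frac q{q-2}R_*^2 .\qquad∎$$

## D Proofs of Section 4

*Proof of Theorem 4.1.* Apply Proposition 3.2 to $(\widehat b-b)/C$, and then Proposition 3.1. Whenever $\mu_n(J_R)\le Cm_R$ for all $R$, we obtain
$$T\,\mathbb E\big[\mathcal R(\widehat b,b)\big]\le C\Big(\sum_Rm_R\varepsilon_R^2+\frac q{q-2}B^2e^{2\kappa T}N^{2/q-1}+\mu_n(\delta)\Big).\tag{D.1}$$

(i) Choose $m_R=\min\{(Q/R)^{1/2},(Q/R)^{6\beta+1}\}$. Lemma 2.3 and Markov's inequality give $\mu_n(J_R)\le Cm_R$. For $\theta\in\{2/3,\gamma\}$,
$$m_R\varepsilon_R^2\le\Big(\frac{Q^{2\alpha+1}}N\Big)^\theta m_R^{1-\theta}\Big(\frac RQ\Big)^{(2\alpha+1)\theta}.$$
We have $(1-\theta)/2<(2\alpha+1)\theta<(6\beta+1)(1-\theta)$. Thus the right-hand side decays geometrically on both sides of $R=Q$, and $\sum_Rm_R\varepsilon_R^2\le C\psi(Q^{2\alpha+1}/N)$.

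In the second term of (D.1), take $q=2+2\log N$, $\kappa=L$ and $B=Cq^{1/(2-2\alpha)}$. This term is then at most $CQ^2(\log N)^{1/(1-\alpha)}/N$. Finally, $\mu_n(\delta)\le C(Q^2\Delta^2+TQ^{2\alpha}\Delta)$, which is at most $CQ^2/N$ if $\Delta\le1/N$.

(ii) Let $\theta$ attain the minimum $\rho$ in (4.1), and choose
$$m_R=\exp(q_\theta\kappa_{q_\theta}T)\,R^{-q_\theta-1/T}.$$
The map $q\mapsto q\kappa_q$ is Lipschitz on $[2,6\beta+1]$. Hence Lemma 2.3, with exponent $q_\theta+1/T$, gives $\mu_n(J_R)\le Cm_R$.

The quantity $m_R\varepsilon_R^2$ is the minimum of $R^{a_t}m_R^{1-t}N^{-t}$ over $t\in\{0,2/3,\gamma\}$. The logarithm of this expression is affine in $t$ between these points, so the minimum over $[0,\gamma]$ is the same. Taking $t=\theta$, we find
$$\sum_Rm_R\varepsilon_R^2\le\rho\sum_RR^{-(1-\theta)/T}\le CT\rho .$$

In the second term of (D.1), take $q=2/(1-\theta)+1/T$, $\kappa=\kappa_q$ and $B=C$. Then $q/(q-2)\le CT$ and $N^{2/q-1}\le N^{-\theta}$. Since $q\le q_\theta+1/T$, we also have $e^{2\kappa_qT}\le C\exp(a_\theta\kappa_{q_\theta}T)$. This term is therefore at most $CT\rho$. Finally, $\mu_n(\delta)\le Ce^{2\kappa_2T}/N\le C\rho$. ∎

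For the lower bounds we fix two smooth functions.

- The function $\Gamma$ satisfies $\Gamma(x)=x$ for $x\le0$ and $0\le\Gamma'\le1$, and it is constant on $[1,\infty)$.
- The function $\varphi\ge0$ has compact support in $(0,1)$, and $\int\varphi^2=1$.

For $b_*\in[0,1]$ and $R,w>0$, set
$$b_0(x)=b_*+LR+Lw\,\Gamma\big((x-R)/w\big).\tag{D.2}$$
This drift is $L$-Lipschitz, equals $b_*+Lx$ for $x\le R$, and is constant on $[R+w,\infty)$. If $\beta>1$, its Hölder constant is at most $Cw^{1-\beta}$. We fix $w_0\ge1$ such that this constant is at most $H/2$ for $w\ge w_0$. If $\beta=1$, we take $w_0=1$.

The next lemma reduces Theorem 4.2 to estimates of hitting probabilities.

**Lemma D.1.** *Let $dY_t=(b_*+LY_t)dt+\sigma_*(Y_t)dW_t$ and $Y_0=0$, with $b_*\in[0,1]$ and $\sigma_*\in\mathcal S$. Let $R\ge1$ and $0<u\le1/2$. Let $F(t)$ be the probability that $Y$ hits $R$ by time $t$, and let $p>0$ satisfy $p\ge F(T)$. Suppose that $w=(L\wedge1)uR/12$ is at least $w_0$, and that $\varsigma=\sigma_*(R)$ is positive with $\varsigma^2\le2(1+S)^2uR^2$. Then, even with continuous observations and known $\sigma$:*

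*(a) $\ T\mathcal M\ge c\,u\,F(T-u)\min\big\{u^2R^2,\ \psi\big(\varsigma^2R/(Np)\big)\big\}$;*

*(b) if $Np\le1/2$, then $T\mathcal M\ge c\,u^3R^2F(T-u)$.*

The upper bound on $\varsigma^2$ is automatic when $u=1/2$, and also when $\varsigma=1$ and $w\ge w_0$.

*Proof.* **The hypotheses.** All of them have the diffusion coefficient $\sigma(x)=\sigma_*(x\wedge R)$, which belongs to $\mathcal S$. Divide $I=[R+w,R+2w]$ into $K$ cells $[x_i,x_i+h]$, where $h=w/K$. With $b_0$ as in (D.2), let
$$b_\omega=b_0+\sum_{i=1}^K\omega_i\varphi_i,\qquad\varphi_i(x)=A\,\varphi\big((x-x_i)/h\big),\qquad A=c_1\min(h,h^\beta).$$
Since $b_0$ is constant on $I$, every $b_\omega$ belongs to $\mathcal F$ if $c_1$ is small enough. On $[R,\infty)$ we have $LR\le b_\omega\le CR$. When they are driven by the same Brownian motion, all the solutions coincide with $Y$ until they hit $R$.

**Crossing the interval $I$.** Start the process at $R$. Let $\zeta$ be the minimum of $u$ and the exit time from $(R/2,R+3w)$. Let $\pi_1=\mathbb P(X_\zeta=R/2)$, and let $\pi_2$ be the probability of no exit by time $u$. The drift is at least $LR/2$ up to time $\zeta$, so
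$$\frac{LRu}2\,\pi_2\le\mathbb E[X_\zeta-R]\le3w-\frac R2\,\pi_1 .$$
By the choice of $w$, this forces $\pi_1+\pi_2\le1/2$. The strong Markov property then gives $\mathbb P_\omega(\tau_{R+3w}\le T)\ge F(T-u)/2$.

Apply Lemma A.2 with $y=R+3w$, and note that $Rw\ge c\varsigma^2$. For all $\omega$ and all $f\ge0$ vanishing outside $I$, the occupation measure $\mu_\omega$ satisfies
$$c\,\frac{F(T-u)}R\int f\ \le\ \mu_\omega(f)\ \le\ \frac p{LR}\int f.\tag{D.3}$$
Suppose that neighbouring hypotheses are at total variation distance at most $1/2$. Then Lemma A.3 and the left inequality in (D.3) give
$$T\mathcal M\ge c\,\frac{F(T-u)}R\,KA^2h\ge c\,u\,F(T-u)A^2.\tag{D.4}$$

**Proof of (a).** Let $U=\varsigma^2R/(Np)$, and define $h_0$ by $h_0\min(h_0,h_0^\beta)^2=U$. Then $\min(h_0,h_0^\beta)^2=\psi(U)$. Take $K=\lceil w/h_0\rceil$, so that $(w\wedge h_0)/2\le h\le w\wedge h_0$. Since $w\ge1$, we get
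$$A^2\ge c\min\{w^2,\psi(U)\},\qquad A^2h\le c_1^2U .$$
By Girsanov's theorem and (D.3), the Kullback–Leibler divergence between the laws of $N$ continuous paths under neighbouring hypotheses is
$$\frac N{2\varsigma^2}\,\mu_\omega(\varphi_i^2)\le\frac{NpA^2h}{2\varsigma^2LR}\le\frac{c_1^2}{2L}.$$
For small $c_1$, Pinsker's inequality shows that (D.4) applies.

**Proof of (b).** Take $K=1$, so that $A=c_1w$. The two samples coincide unless some path hits $R$, which has probability at most $Np\le1/2$. Again (D.4) applies. ∎

*Proof of Theorem 4.2.* We write $\overline\Phi$ for the standard Gaussian tail, and use $\overline\Phi(x)\asymp x^{-1}e^{-x^2/2}$ for $x$ bounded away from $0$.

**First term in (i).** Take $b_*=0$. Take $\sigma_*(x)=\max(1,Sx_+^\alpha)$ if $\alpha>0$, and $\sigma_*\equiv1$ if $\alpha=0$. This function is Lipschitz and belongs to $\mathcal S$. Let $u=1/2$ and $R=R_0Q$, where the constant $R_0$ is large enough that $w\ge w_0$. Then $\varsigma\asymp Q^\alpha$.

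The process $M_t=e^{-Lt}Y_t=\int_0^te^{-Ls}\sigma_*(Y_s)dW_s$ is a martingale. By Lemma 2.3 and $\alpha<1$, we have $\mathbb EM_t^2\le C$ for all $t$. Put $a=R_0e^{L/2}$. Since $\sigma_*\ge1$, we have $\langle M\rangle_{1/2}\ge c$. By the Dambis–Dubins–Schwarz theorem, $M$ hits $2a$ by time $1/2$ with probability at least $c$.

Optional stopping for the submartingale $(M-a)_+$ now gives $\mathbb E(M_{T-1/2}-a)_+\ge c$. By the Cauchy–Schwarz inequality,
$$F(T-1/2)\ge\mathbb P(M_{T-1/2}>a)\ge c.$$
Lemma D.1(a) with $p=1$ yields $T\mathcal M\ge c\min\{Q^2,\psi(Q^{2\alpha+1}/N)\}$. The second entry is the smaller one, because $\psi(Q^{2\alpha+1}/N)\le\psi(Q^3)=Q^2$.

**Second term in (i).** Take $b_*=0$ and $\sigma_*\equiv1$. Then $e^{-Lt}Y_t$ is a Brownian motion run with the clock $v_t=(1-e^{-2Lt})/(2L)$. Define $z>1$ by $\overline\Phi(z)=1/(4N)$, so that $z^2\asymp\log N$. Let
$$R=zQ\sqrt{v_T},\qquad u=1/(2z^2).$$
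The reflection principle gives $F(T)\le2\overline\Phi(z)=1/(2N)$. Since $T-u\ge1/2$, we have $e^{Lu}\sqrt{v_T/v_{T-u}}\le1+Cu$. Therefore
$$F(T-u)\ge\mathbb P(Y_{T-u}\ge R)\ge\overline\Phi(z+C/z)\ge c/N .$$
If $w\ge w_0$, Lemma D.1(b) gives $T\mathcal M\ge cQ^2/(Nz^4)$, as required. Otherwise $Q\le Cz$. In that case $Q^2/(Nz^4)\le C/N\le C\psi(Q^{2\alpha+1}/N)$, and the bound follows from the first term.

**Proof of (ii).** Let $a=1/\max(1,L,S)$, $b_*=La$ and $\sigma_*(x)=S(x+a)$. With $\nu=L-S^2/2$, we have $Y_t+a=a\exp(\nu t+SW_t)$. Fix $z\in[2S,6\beta S]$, so that $\nu+Sz>0$. Take
$$u=1/2,\qquad y=(\nu+Sz)T+y_0,\qquad R=a(e^y-1),$$
where the constant $y_0\ge1$ is large enough that $w\ge w_0$. Then $\varsigma\asymp R\asymp e^{(\nu+Sz)T}$.

If $Y$ hits $R$ at a time $s\le T$, then
$$zW_s-\frac{z^2s}2\ge\frac{z^2T}2+(T-s)\,z\Big(\frac\nu S+\frac z2\Big)\ge\frac{z^2T}2 .$$
The maximal inequality for the exponential martingale gives $F(T)\le p:=e^{-z^2T/2}$. In the other direction,
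$$F(T-1/2)\ge\mathbb P(Y_{T-1/2}\ge R)\ge\overline\Phi\big(z\sqrt T+C/\sqrt T\big)\ge cT^{-1/2}p .$$
By Lemma D.1(a),
$$T^{3/2}\mathcal M\ge c\min_{\theta\in\{0,2/3,\gamma\}}R^{a_\theta}p^{1-\theta}N^{-\theta}\ge c\min_{0\le\theta\le\gamma}e^{\Lambda(\theta,z)},$$
where
$$\Lambda(\theta,z)=a_\theta(\nu+Sz)T-(1-\theta)\frac{z^2T}2-\theta\log N .$$
On $[0,\gamma]\times[2S,6\beta S]$, the function $\Lambda$ is continuous, convex in $\theta$ and concave in $z$. The minimax theorem (Sion, 1958) gives $\max_z\min_\theta\Lambda=\min_\theta\max_z\Lambda$. For fixed $\theta$, the maximum is attained at $z=q_\theta S$, which lies in $[2S,6\beta S]$. Its value is $a_\theta\kappa_{q_\theta}T-\theta\log N$. Hence $\max_z\min_\theta\Lambda=\log\rho(N,T)$. ∎

*Proof of Theorem 4.3.* We construct two diffusions that, with high probability, differ only between observation times.

Take $b_0$ as in (D.2), with $b_*=1$, $w=w_0$ and $R=(e^{L(T-5)}-1)/L$. Let $x(\cdot)$ solve $x'=b_0(x)$ with $x(0)=0$. Then $x(T-5)=R$. If $T_0$ is large, $b_0$ equals a constant $v\asymp Q$ on $[x(T-4),\infty)$.

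Let $\mathcal K$ be the set of $k$ such that $[k\Delta,(k+1)\Delta]\subset[T-4,T-1]$. Then $|\mathcal K|\Delta\ge1$. Put $x_k=x(k\Delta)$, $h=v\Delta$ and $A=c_1\min(h,h^\beta)$. Let $I$ be the union of the cells $[x_k,x_k+h]$ for $k\in\mathcal K$, and define
$$G(x)=x+\frac{Ah}v\sum_{k\in\mathcal K}\varphi\Big(\frac{x-x_k}h\Big).$$
Since $A/v\le c_1$, for small $c_1$ the map $G$ is a smooth diffeomorphism with $1/2\le G'\le2$. It preserves each cell, and it is the identity near each of $x_0,\dots,x_n$.

Let $X$ solve (1.1) with drift $b_0$ and $\sigma\equiv\eta>0$. By Itô's formula, $G(X)$ solves (1.1) with
$$b_1=\big(b_0G'+\tfrac12\eta^2G''\big)\circ G^{-1},\qquad\sigma_1=\eta\,G'\circ G^{-1}.$$
We keep $N$, $T$ and $\Delta$ fixed and let $\eta\to0$. Outside $I$ we have $b_1=b_0$. On the $k$-th cell, $b_1-b_0$ converges, with all its derivatives, to $A\,(\varphi'\circ\iota)((x-x_k)/h)$, where $\iota$ is the inverse of $s\mapsto s+(A/v)\varphi(s)$. Each derivative of $\iota$ is bounded uniformly in $A/v\le c_1$. Hence, for small $c_1$ and then small $\eta$, both models belong to $\mathcal F\times\mathcal S$, and
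$$\int_I(b_1-b_0)^2\ge cA^2h|\mathcal K|\ge cA^2v .$$

As $\eta\to0$, the path $X$ converges to $x(\cdot)$ in probability, uniformly on $[0,T]$. This has two consequences for small $\eta$.

- The discrete samples of $N$ copies of $X$ and of their images under $G$ coincide with probability at least $1/2$.
- Lemma A.2, applied between $x(T-4)$ and $x(T-1/2)$, shows that the occupation measure of $X$ is at least $dx/(2v)$ on $I$. That of $G(X)$ is its image under $G$, and is therefore at least $dx/(4v)$ on $I$.

Lemma A.3 with $K=1$ now gives $T\mathcal M\ge cA^2$. ∎

*Proof of Corollary 4.4.* (i) Let $\alpha<1$. If $\limsup T/T_*<1$, then $\max(Q^2,Q^{2\alpha+1})\le N^{1-\eta}$ eventually, for some $\eta>0$. Theorem 4.1(i) gives $\mathcal M\to0$. If $\liminf T/T_*>1$, then eventually $\max(Q^2,Q^{2\alpha+1})\ge Ne^{\eta T}$ and $\log N\le CT$. Theorem 4.2(i) gives $\mathcal M\to\infty$.

Let $\alpha=1$. We first check that
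$$c_*=\min_{0<\theta\le\gamma}\frac{a_\theta\kappa_{q_\theta}}\theta.\tag{D.5}$$
For $\theta\ge2/3$, the ratio equals $3\kappa_{q_\theta}$, which increases with $\theta$. For $\theta\le2/3$, put $r=q_\theta-2\in(0,4]$. The ratio is then
$$2L+3S^2+rS^2+\frac{2(2L+S^2)}r .$$
It is smallest at $r=\min\{4,\sqrt{2(2L+S^2)}/S\}$, and this gives the last two lines of (1.2).

Taking in (4.1) the minimizer $\theta$ of (D.5) gives $\rho\le(e^{c_*T}/N)^\theta$, which tends to $0$ if $\limsup T/T_*<1$. If instead $\log N\le(1-\eta)c_*T$, then for every $\theta$,
$$a_\theta\kappa_{q_\theta}T-\theta\log N\ge\eta\,a_\theta\kappa_{q_\theta}T\ge2\eta LT .$$
Thus $T^{-3/2}\rho\to\infty$. Theorems 4.1(ii) and 4.2(ii) give (4.2).

(ii) Let $U=Q^{2\alpha+1}/N$. Since $T\ge1$,
$$\psi(UT^{-3/2})\le\psi(U)/T\le(UT^{-3/2})^{2/3}.$$
So $\psi(U)/T\to0$ if and only if $UT^{-3/2}\to0$. By Theorem 4.2(i), this condition is necessary. If it holds, then eventually $T\le C\log N$ and $Q^{2\alpha+1}\le CN(\log N)^{3/2}$. Because $2\alpha+1>2$, the second term in Theorem 4.1(i) also tends to $0$.

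(iii) If $\limsup T/T_*<1$, then eventually $Q^2\le N^{1-\eta}$ and $Q\le\Delta^{-(1-\eta)}$ for some $\eta>0$. Since $2\alpha\le1$, the bound of Theorem 4.1(i) tends to $0$. If $\liminf T/T_*>1$, then $T\to\infty$, and there is $\eta>0$ such that, for each large $N$, either $Q^2\ge Ne^{\eta T}$ or $Q\Delta\ge e^{\eta T}$. Theorem 4.2(i) in the first case, and Theorem 4.3 in the second, give $\mathcal M\to\infty$. ∎
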